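# Integer solutions of the binary MacWilliams equations reach the asymptotic linear programming bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiermaier, Wassermann and Zwanzger excluded several binary linear codes by combining residual codes with the MacWilliams equations over the integers. We determine the asymptotic strength of this approach. At every fixed relative distance $0<\delta<1/2$, the equations have nonnegative integer solutions at all rates below Delsarte's linear programming bound, once the length is large enough. So integrality does not improve the exponent. The same holds if the integer program is applied recursively to residual and shortened codes, with a complete table of all codes up to a small constant fraction of the length.

## I. Introduction

In [1], Kiermaier, Wassermann and Zwanzger rule out a binary linear $[1988,12,992]$ code and four shorter ones. They remove most weights by residual codes and tables. Then, in place of Delsarte's linear program [2], they ask for a solution of the MacWilliams equations in nonnegative *integers*. This integer linear programming method is also used for divisible codes [3]. Distance distributions of nonlinear codes need not be integral, so one may hope that it gives a better asymptotic bound for linear codes. We show that it does not.

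Let $L(n,d)$ be the optimum of Delsarte's program and put
$$R_{\rm LP}(\delta)=\limsup_{n\to\infty}\tfrac1n\log_2L(n,\lceil\delta n\rceil).$$
Let $k_{\rm ILP}(n,d)$ be the largest dimension for which the integer program is feasible.

**Theorem 1.** *For every $0<\delta<1/2$,*
$$\lim_{n\to\infty}\tfrac1n\,k_{\rm ILP}(n,\lceil\delta n\rceil)=R_{\rm LP}(\delta).$$

Section II formalizes the recursive combination of the integer program with residual codes, shortening and table lookup, which we call a *refutation*.

**Theorem 2.** *Let $0<\delta<1/2$ and $0<R<R_{\rm LP}(\delta)$. There is a $c>0$ such that, for all large $n$, the parameters $[n,\lceil Rn\rceil,\lceil\delta n\rceil]$ have no refutation from a complete table of the lengths up to $cn$.*

Samorodnitsky [4] proved that $R_{\rm LP}$ lies strictly above the Gilbert–Varshamov bound. Salmon recently determined $R_{\rm LP}$, first at rate $1/2$ [5] and then at all rates [6]. These results concern real solutions. For integer solutions we know of no earlier asymptotic lower bound beyond Gilbert–Varshamov. At rate $1/2$, that bound gives relative distance $0.110\ldots$, while Theorem 1 and [5] give the exact threshold $\frac12-\frac1\pi=0.181\ldots$.

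The proof has two parts. Section IV gives a mass concentration estimate, which yields real solutions that can be perturbed freely. The use of mass concentration and of an obstacle problem for Delsarte's program is due to Salmon [5], [6], who adapted the former from work of OpenAI on sphere packings. We derive the version we need directly, using an approximation method of Bergweiler and Eremenko [7].

Section V contains the main new step, which rounds a weight distribution and its dual simultaneously. It uses a triangular basis like the one in Gleason's theorem [8, Ch. 19], and it fixes one coefficient at a time, as in Babai's algorithm [9].

Our results concern positive rates. They do not cover individual parameter sets or the series of vanishing rate studied in [1].

## II. Formal enumerators and refutations

A *form* is a real homogeneous polynomial $P=\sum_{i=0}^nP_ix^{n-i}y^i$. We write $P\succeq0$ if all $P_i\ge0$, and we put $\widetilde P(x,y)=P(x+y,x-y)$. Then $L(n,d)$ is the maximum of $W(1,1)$ over the forms of degree $n$ with
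$$W\succeq0,\qquad \widetilde W\succeq0,\qquad W_0=1,\qquad W_i=0\quad(0<i<d).\tag{1}$$

**Definition 1.** A *formal $[n,k,d]$ enumerator* is a solution $W$ of (1) such that $W$ and $W^\perp=2^{-k}\widetilde W$ have integer coefficients and $W^\perp_0=1$. It is *even* if $W_i=0$ for all odd $i$.

These are the solutions of the integer program in [1]. Throughout, an $[n,k,d]$ code is binary and linear, with minimum distance at least $d$.

**Definition 2.** A triple $[n,k,d]$ of positive integers has a *refutation from a complete table of the lengths up to $T$* if it is refuted by finitely many applications of the following rules.

1. *Table lookup.* It is refuted if it violates the Griesmer bound, or if $n\le T$ and no such code exists.
2. *Parity.* For odd $d$, it is refuted if $[n+1,k,d+1]$ is refuted.
3. *Integer program.* For even $d$, it is refuted if no even formal $[n,k,d]$ enumerator satisfies both of these conditions:
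   - $W_w=0$ for every even $w$ with $0<w<2d$ for which $[n-w,k-1,d-w/2]$ is refuted;
   - $W^\perp_j=0$ for every $1\le j\le k$ for which $[n-j,k-j+1,d]$ is refuted.

A refuted triple has no code. Indeed, for even $d$ a code may be assumed even. The two conditions in rule 3 then come from taking a residual code and from shortening on the support of a dual word. These rules cover the steps of [1], apart from its separate treatment of the weights $\ge2d$.

## III. Preliminaries

### A. The MacWilliams transform

The map $P\mapsto\widetilde P$ is multiplicative, and in degree $n$ its square is multiplication by $2^n$. Put
$$\langle P,G\rangle=\sum_i\frac{P_iG_i}{\binom ni},\qquad \|P\|_1=\sum_i|P_i|,\qquad |P|=\max_i\frac{|P_i|}{\binom ni}.$$
The symmetry of the Krawtchouk polynomials says that $\langle\widetilde P,G\rangle=\langle P,\widetilde G\rangle$.

For a form of degree $n$ and a dimension $k$, define
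$$\|P\|_{(k)}=\max\bigl(2^{n-k}|P|,\ |\widetilde P|\bigr).$$
This compares $P$ and $P^\perp=2^{-k}\widetilde P$ with the binomial distributions of a random code and its dual. Vandermonde's identity gives $|PG|\le|P||G|$, and hence
$$\|PG\|_{(k+l)}\le\|P\|_{(k)}\|G\|_{(l)}.\tag{2}$$

### B. Symmetric forms

Let $n=4m$. Let $\mathcal S_m$ be the space of forms of degree $n$ with $P_i=P_{n-i}$ for all $i$ and $P_i=0$ for odd $i$. Put
$$X=x^2y^2,\qquad Y=(x^2-y^2)^2,\qquad\text{so that}\qquad \widetilde X=Y,\quad\widetilde Y=16X.$$
The form $X^iY^{m-i}$ has integer coefficients, and its lowest term in $y$ is $x^{n-2i}y^{2i}$. Hence these $m+1$ forms are a basis of $\mathcal S_m$, and the transform preserves $\mathcal S_m$.

A form $P\in\mathcal S_m$ is divisible by $X^aY^b$ exactly when $P_{2i}=0$ for $i<a$ and $\widetilde P_{2j}=0$ for $j<b$.

### C. Results from the literature

Let $h$ be the binary entropy function. We use the following results.

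**(F1)** [4] For $0<\delta<1/2$ we have $R_{\rm LP}(\delta)>1-h(\delta)$.

**(F2)** (Pólya [10, §2.24]) If a form $H$ is positive on $\{x,y\ge0\}\setminus\{0\}$, then $(x+y)^\ell H\succeq0$ for all large $\ell$.

**(F3)** (De Angelis [11], see [7, Th. A]) Let $f$ be a real polynomial whose first two and last two coefficients are positive. If $|f(z)|<f(|z|)$ for all complex $z\notin[0,\infty)$, then all large powers of $f$ have positive coefficients.

**(F4)** [12, Th. I.1.3 and III.2.1] Let $Q$ be bounded and lower semicontinuous on a compact interval $\Sigma$. There are a probability measure $\mu$ on $\Sigma$ and a constant $\kappa$ such that $V(t)=\kappa+\int\ln|t-\tau|\,d\mu(\tau)$ has these properties:

- $V\ge Q$ on the support of $\mu$, and $V\le Q$ on $\Sigma$ outside a set of capacity zero.
- If $q$ is a polynomial of degree at most $m$ with $|q|\le e^{mQ}$ on $\Sigma$, then $|q|\le e^{mV}$ on $\mathbb C$.

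**(F5)** [13, §3.8] The value of a subharmonic function at a point of a closed segment is its upper limit along that segment. This remains true if a set of capacity zero is omitted.

## IV. The coefficients of small weight

### A. Admissible forms

Call a nonzero form $F$ of degree $N\ge1$ *admissible* if it is even in $y$ and $F,\widetilde F\succeq0$. Put
$$\delta(F)=\frac{(\partial_yF)(1,1)}{N\,F(1,1)},\qquad R(F)=1+\frac1N\log_2\frac{F(1,0)}{F(1,1)}.$$
Since $2^NF(1,0)=\widetilde F(1,1)\ge\widetilde F(1,0)=F(1,1)$, we have $0\le R(F)\le1$. For $\delta>0$ let
$$R^*(\delta)=\inf\{R(F): F\text{ admissible},\ \delta(F)<\delta\}.$$

The form $x$ is admissible with $\delta(x)=0$, so $0\le R^*\le1$. Products of admissible forms are admissible, and both parameters of a product are the degree-weighted means of those of its factors. Hence $R^*$ is convex, and therefore continuous.

For $N\ge2$, the admissible form $(x+y)^N+(x-y)^N$ has parameters $1/2$ and $1/N$. It follows that
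$$R^*(\delta)=0\quad(\delta\ge\tfrac12),\qquad R^*(\delta)\le1-2\delta\quad(\delta\le\tfrac12).\tag{3}$$

**Lemma 1.** *For $0<\delta<1/2$ we have $R_{\rm LP}(\delta)\le R^*(\delta)$.*

*Proof.* As in [14], we multiply a nonnegative function by a linear function of the weight. Let $F$ be admissible of degree $N$ with $\delta(F)<\delta$. Choose $\lambda$ with $N\delta(F)<\lambda<N\delta$, and put $H=\lambda F-y\,\partial_yF$.

At $x=1$, the function $y\,\partial_yF/F$ is even in $y$ and nondecreasing on $[0,1]$. So $H(1,y)>0$ on $[-1,1]$, and (F2) applies to $\widetilde H$.

Write a large $n$ as $pN+\ell$, with $\ell$ bounded but large enough for (F2). Put $G=x^\ell F^{p-1}H$. Then $\widetilde G\succeq0$, and $G_i=(\lambda-i/p)(F^p)_i\le0$ for $i\ge\delta n$. Every solution of (1) with $d=\lceil\delta n\rceil$ therefore satisfies
$$G(1,0)\ge\langle W,G\rangle=2^{-n}\langle\widetilde W,\widetilde G\rangle\ge2^{-n}W(1,1)\,G(1,1).$$
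Thus $W(1,1)\le2^{nR(F)+O(1)}$. ∎

We will construct integer solutions at every rate below $R^*(\delta)$. This will also prove equality in Lemma 1.

### B. An equilibrium measure

For $-1<\tau<1$ let
$$E_\tau(z)=(1+z)^2-\tau(1-6z+z^2).$$
This polynomial is palindromic and positive on $[0,\infty)$. Its roots lie on the unit circle if $\tau\le0$ and on the negative axis if $\tau>0$.

**Lemma 2.** *Let $0<R<1$ and $\varepsilon>0$. There are a probability measure $\mu$ with compact support in $(-1,1)$ and a constant $\kappa$ such that the functions*
$$u_\pm(z)=\kappa+\int\ln|E_{\pm\tau}(z)|\,d\mu(\tau)$$
*have the following properties.*

*(a) $u_\pm(z)\le u_\pm(|z|)$ for $|z|\le1$.*

*(b) $u_+(0)\le(4R-4)\ln2+\varepsilon$ and $u_+(1)\le\varepsilon$.*

*(c) If $G\in\mathcal S_m$, $\|G\|_1\le1$ and $\|\widetilde G\|_1\le2^{4mR}$, then $|G(1,y)|\le e^{mu_+(y^2)}$ for all $y\in\mathbb C$.*

*Proof.* Define
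$$Q(t)=\ln(1+|t|)+\begin{cases}-3\ln2,&t<0,\\(4R-5)\ln2,&t>0,\end{cases}$$
and let $Q(0)$ be the smaller one-sided limit. Apply (F4) on $\Sigma=[-1+\eta,1-\eta]$ with a small $\eta>0$, and let $S$ be the support of $\mu$. By (F5), $V\le Q$ on all of $\Sigma\setminus\{0\}$, with equality on $S\setminus\{0\}$.

With $t(z)=(1+z)^2/(1-6z+z^2)$ we have
$$u_\pm(z)=\ln|1-6z+z^2|+V(\pm t(z)).$$
For $z=e^{i\theta}$,
$$t(z)=-s,\qquad|1-6z+z^2|=\frac8{1+s},\qquad\text{where } s=\frac{1+\cos\theta}{3-\cos\theta}.\tag{4}$$
As $\theta$ runs from $0$ to $\pi$, the number $s$ decreases from $1$ to $0$.

(c) Write $G=(Y-4X)^m\,q\bigl(\frac{Y+4X}{Y-4X}\bigr)$ with $\deg q\le m$. For $z=y^2$,
$$G(1,y)=(1-6z+z^2)^mq(t(z)),\qquad\widetilde G(1,y)=(-4)^m(1-6z+z^2)^mq(-t(z)).$$
On $|y|=1$ these are bounded by $1$ and $2^{4mR}$, respectively. By (4), $|q|\le e^{mQ}$ on $[-1,1]$. Now apply (F4).

(b) We have $V\le Q(1)$ on $[\frac12,1-\eta]$. By the maximum principle, $V(1)\le Q(1)+g(1)$, where $g$ is the Green function of the complement of this interval with pole at infinity. Here $g(1)\to0$ as $\eta\to0$. The same argument applies at $-1$. Since $u_+(0)=V(1)$ and $u_+(1)=\ln4+V(-1)$, (b) holds for small $\eta$.

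(a) We first show that $\psi(t)=V(t)-\ln(1+|t|)$ is nondecreasing on $(0,1)$. There is a constant $C$ such that $\psi\le C$ on $(0,1-\eta]$, with equality on $S\cap(0,1)$. In the variable $\sigma=1/(1+t)$,
$$\psi=\kappa+\int\ln|1-(1+\tau)\sigma|\,d\mu(\tau).$$
Let $(t_1,t_2)$ be a component of $(0,1)\setminus S$. On it, $\psi$ is concave in $\sigma$. By monotone convergence, it is continuous up to any endpoint in $S\cap(0,1)$. There are two cases.

- If $t_2\in S$, the concave function attains its maximum $C$ at $t_2$. So it is nondecreasing in $t$. If moreover $t_1>0$, it is constant.
- If $t_2=1$, then $t>\tau$ for all $\tau\in S$, so every integrand increases with $t$.

This proves the claim. By reflection, $\psi(-t)$ is also nondecreasing on $(0,1)$.

By (4), $u_\pm(e^{i\theta})=\ln8+\psi(\mp s)$. This function is even in $\theta$ and nonincreasing on $(0,\pi)$. Its superlevel sets are arcs centered at $1$. So on each circle $|z|=\rho<1$, its Poisson integral is largest at $z=\rho$.

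Apply the Poisson–Jensen formula to each $E_{\pm\tau}$. It shows that $u_\pm$ is this Poisson integral plus a nonnegative mixture of functions $\ln|(z+\beta)/(1+\beta z)|$ with $0<\beta<1$. Each of these is also largest at $z=\rho$. This proves (a) for $|z|<1$, and (F5) extends it to $|z|=1$. ∎

### C. From the measure to an admissible form

**Lemma 3.** *Let $u_\pm$ be as in Lemma 2, and let $0<r<1$ and $\delta>0$. If $u_+(r)>u_+(1)+2\delta\ln r$, then*
$$R^*(\delta)\le1+\frac{u_+(0)-u_+(r)}{4\ln2}.$$

*Proof.* Replace $\mu$ by $(1-\alpha)\mu$ plus an atom of mass $\alpha$ at $0$. It suffices to prove the conclusion for the modified functions, for all small $\alpha>0$.

Write $z=\rho e^{i\theta}$ with $0\le\rho\le1$, and put $v=\rho(1-\cos\theta)$. Since $E_0=(1+z)^2$, property (a) shows that the modified functions satisfy
$$u_\pm(\rho)-u_\pm(z)\ge\alpha\ln\frac{(1+\rho)^2}{|1+z|^2}\ge\frac{\alpha v}2.\tag{5}$$

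The difference $E_\tau(\rho)^2-|E_\tau(z)|^2$ is $v$ times a polynomial in $\tau,\rho,\cos\theta$. Therefore
$$D(\tau,\rho,\theta)=\frac{\ln E_\tau(\rho)-\ln|E_\tau(z)|}{v}$$
extends to a continuous function with values in $(-\infty,\infty]$, which is finite where $v=0$. By (5) and continuity, $\int D(\pm\tau,\rho,\theta)\,d\mu\ge\alpha/2$ for all $\rho$ and $\theta$.

For measures on a fixed compact subset of $(-1,1)$, this integral is jointly lower semicontinuous in the measure and in $(\rho,\theta)$. By compactness, it is at least $\alpha/4$ for all probability measures on the support of $\mu$ that are weakly close enough to $\mu$.

Take such a measure with $N$ equal atoms $\tau_1,\dots,\tau_N$, repetitions allowed, and put $f_\pm=\prod_jE_{\pm\tau_j}$. Then
$$|f_\pm(z)|\le f_\pm(\rho)\,e^{-N\alpha v/4}\qquad(|z|\le1).$$
Taking $\theta=\pi$ and $\rho\to0$ shows that the linear coefficients of $f_\pm$ are positive. Both polynomials are palindromic, so they satisfy all hypotheses of (F3). Choose $p$ such that $f_+^p$ and $f_-^p$ have positive coefficients, and put
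$$\Phi=\prod_{j=1}^N\bigl((Y+4X)-\tau_j(Y-4X)\bigr)^p.$$
Then $\Phi(1,y)=f_+(y^2)^p$ and $\widetilde\Phi(1,y)=4^{Np}f_-(y^2)^p$. So $\Phi$ is admissible of degree $4Np$.

The form $F(x,y)=\Phi(x,\sqrt r\,y)$ is admissible too, because
$$\widetilde F(x,y)=\widetilde\Phi\Bigl(\tfrac{1+\sqrt r}2x+\tfrac{1-\sqrt r}2y,\ \tfrac{1-\sqrt r}2x+\tfrac{1+\sqrt r}2y\Bigr).$$
Since $\ln\Phi(1,y)$ is convex in $\ln y$, we obtain
$$\delta(F)\le\frac{\ln f_+(1)-\ln f_+(r)}{2N\ln(1/r)},\qquad R(F)=1+\frac{\ln f_+(0)-\ln f_+(r)}{4N\ln2}.$$
Let the atomic measure tend to $\mu$. Then eventually $\delta(F)<\delta$, and $R(F)$ tends to the asserted bound. ∎

### D. The estimate

**Lemma 4.** *Let $0<R<R^*(\delta)$. There is a $c>0$ such that, for all $m$, every $G\in\mathcal S_m$ with $\|G\|_1\le1$ and $\|\widetilde G\|_1\le2^{4mR}$ satisfies*
$$|G_i|\le e^{-cm}\qquad(i\le4\delta m).$$

*Proof.* Choose $\delta_1>\delta$ with $R<R^*(\delta_1)$. Then choose $0<r<1$ such that
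$$R+\tfrac{\delta_1}2\log_2(1/r)<R^*(\delta_1).$$
Apply Lemma 2 with $0<\varepsilon<2(\delta_1-\delta)\ln(1/r)$.

Suppose that $u_+(r)\ge2\delta\ln r$. By (b), the hypothesis of Lemma 3 then holds for $\delta_1$. It gives
$$R^*(\delta_1)\le R+\frac{\varepsilon+2\delta\ln(1/r)}{4\ln2}<R^*(\delta_1),$$
which is impossible. So $c=2\delta\ln r-u_+(r)$ is positive. By (a), (c) and Cauchy's inequality, $|G_i|\le r^{-i/2}e^{mu_+(r)}\le e^{-cm}$. ∎

## V. Existence of integer solutions

We prove a stronger statement, which also controls the dual distance. In Subsections A–C we fix $0<R<1$ and $\delta,\delta'>0$ with
$$R<R^*(\delta),\qquad1-R<R^*(\delta').\tag{6}$$
We let $n=4m$ tend to infinity along any sequence, with integers $k$ such that $k/n\to R$.

**Theorem 3.** *Under (6), for all large $m$ there is a formal enumerator $W\in\mathcal S_m$ of dimension $k$ with $W_i=0$ for $0<i\le\delta n$ and $W_j^\perp=0$ for $0<j\le\delta'n$.*

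By (F1), Lemma 1 and the continuity of $R^*$, we may enlarge $\delta$ and $\delta'$ so that (6) still holds and
$$h(\delta)>1-R,\qquad h(\delta')>R.\tag{7}$$
We assume this from now on. By (3), we also have $2\delta<1-R$ and $2\delta'<R$.

### A. Prescribing the small weights

The *coordinates* of $P\in\mathcal S_m$ are the numbers
$$\xi_i=\frac{2^{n-k}P_{2i}}{\binom n{2i}},\qquad\xi_j^\perp=\frac{\widetilde P_{2j}}{\binom n{2j}}\qquad(0\le i,j\le m).$$
Their largest absolute value is $\|P\|_{(k)}$.

**Lemma 5.** *Let $a/m\to2\delta$ and $b/m\to2\delta'$. For large $m$, any values in $[-1,1]$ prescribed for $\xi_0,\dots,\xi_a,\xi^\perp_0,\dots,\xi^\perp_b$ are attained by some $P\in\mathcal S_m$ whose other coordinates have absolute value at most $1/m$.*

*Proof.* Let $\Gamma\subset\mathbb R^{2m+2}$ be the space of coordinate vectors. Consider a relation $\sum g_i\xi_i=\sum g'_j\xi_j^\perp$ valid on $\Gamma$, normalized by $\sum|g_i|+\sum|g'_j|=1$.

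Define $G\in\mathcal S_m$ by $G_{2i}=g_i/2$ for $i<m$ and $G_{2m}=g_m$. Define $G'$ from $g'$ in the same way. Then $\|G\|_1+\|G'\|_1=1$, and the relation reads
$$2^{n-k}\langle P,G\rangle=\langle\widetilde P,G'\rangle\qquad(P\in\mathcal S_m).$$
Hence $\widetilde{G'}=2^{n-k}G$ and $\widetilde G=2^kG'$.

The inequalities (6) persist when their parameters are slightly increased, so Lemma 4 applies to both $G$ and $G'$. Thus the sum $\omega$ of the absolute coefficients of the relation in the prescribed positions is exponentially small, uniformly over all relations.

Let $v$ be the vector of prescribed values, padded with zeros. Let $B$ be the cube $[-1/m,1/m]$ in the other positions. Suppose that $v\notin\Gamma+B$. A functional separating $v$ from this closed convex set vanishes on $\Gamma$. After normalization it is a relation with $\omega>(1-\omega)/m$, which is impossible for large $m$. ∎

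### B. Correcting one coefficient

Only about half of the coordinates have to be rounded.

**Lemma 6.** *Put $b_1=\lceil k/4\rceil$ and $a_1=m+1-b_1$. Let $W\in\mathcal S_m$. If $W_{2i}\in\mathbb Z$ for $i<a_1$ and $W^\perp_{2j}\in\mathbb Z$ for $j<b_1$, then all coefficients of $W$ and $W^\perp$ are integers.*

*Proof.* Write $W=\sum c_iX^iY^{m-i}$. Then $W^\perp=\sum c'_jX^jY^{m-j}$ with $c'_j=2^{4j-k}c_{m-j}$. The basis is unitriangular over $\mathbb Z$. So $c_{m-j}\in\mathbb Z$ for $j\ge b_1$, and $c_j'\in\mathbb Z$ for $j<b_1$.

In the first case $4j\ge k$, and in the second $4j<k$. In either case both $c_{m-j}$ and $c'_j$ are integers. ∎

The next lemma lets us change one coefficient by $1$ without touching the earlier ones, at a small relative cost everywhere else. Let $I$ be the segment from $(2\delta,2\delta')$ to $(1-R,R)$.

**Lemma 7.** *Suppose that $a+b\le m$ and that the distance from $(a/m,b/m)$ to $I$ tends to zero. For large $m$ there are $P,P'\in\mathcal S_m$, both divisible by $X^aY^b$, with*
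$$P_{2a}=1,\qquad(P')^\perp_{2b}=1,\qquad\|P\|_{(k)},\ \|P'\|_{(k)}\le m^{-2}.$$

*Proof.* We first show that, for all integers $e,f\ge0$,
$$\|X^eY^f\|_{(4f)}\le(4e+4f+1)\,4^{-\min(e,f)}.\tag{8}$$
Put $N=4e+4f$. We may assume $N>0$. At $y=i/N$ and $x=1-y$ we have $\binom Nix^{N-i}y^i\ge1/(N+1)$. The absolute coefficients of $X^eY^f$ are the coefficients of $(xy)^{2e}(x^2+y^2)^{2f}$. With $s=4xy$ we get
$$16^e|X^eY^f|\le(N+1)\max_{0\le s\le1}s^{2e}(1-s/2)^{2f}\le(N+1)4^{-\min(e,f)},$$
because $s(1-s/2)\le1/2$. The transform $16^fX^fY^e$ obeys the same bound. This proves (8).

To find $P$, it suffices to treat subsequences on which
$$(a/m,b/m)\to\lambda(2\delta,2\delta')+(1-\lambda)(1-R,R)$$
for some $\lambda\in[0,1]$.

If $\lambda=0$, take $P=X^aY^{m-a}$. We have $k-4(m-a)=o(m)$, while $a$ and $m-a$ both grow linearly. By (8), $\|P\|_{(k)}$ is exponentially small.

If $\lambda>0$, put
$$e=\lfloor(1-\lambda)(1-R)m\rfloor,\quad f=\lfloor(1-\lambda)Rm\rfloor,\quad m_0=m-e-f,\quad k_0=k-4f.$$
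Then $m_0\sim\lambda m$, and
$$\frac{k_0}{4m_0}\to R,\qquad\frac{a-e}{m_0}\to2\delta,\qquad\frac{b-f}{m_0}\to2\delta'.$$
Apply Lemma 5 to $(m_0,k_0,a-e,b-f)$, with $\xi_{a-e}=1$ and all other prescribed values zero. We obtain $U\in\mathcal S_{m_0}$, divisible by $X^{a-e}Y^{b-f}$, with $\|U\|_{(k_0)}\le1$. Its lowest coefficient is
$$M=U_{2(a-e)}=2^{k_0-4m_0}\binom{4m_0}{2(a-e)}=2^{4m_0(R-1+h(\delta)+o(1))}.$$
By (7), $M$ grows exponentially. Take $P=X^eY^fU/M$. By (2) and (8), $\|P\|_{(k)}\le(n+1)/M$.

For $P'$, replace $(k,a,b,R,\delta,\delta')$ by $(n-k,b,a,1-R,\delta',\delta)$. This preserves (6) and (7). If $P''$ is the resulting form, put $P'=2^{k-n}\widetilde{P''}$. Then $(P')^\perp=P''$ and $\|P'\|_{(k)}=\|P''\|_{(n-k)}$. ∎

### C. Rounding

*Proof of Theorem 3.* Put $a_0=\lfloor2\delta m\rfloor$ and $b_0=\lfloor2\delta'm\rfloor$. Take $U$ from Lemma 5 for $(a_0,b_0)$, with all prescribed coordinates equal to $1$. Start with
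$$W=x^n+y^n+2^{k-n}\bigl((x+y)^n+(x-y)^n\bigr)-2U.$$
Its dual is
$$W^\perp=x^n+y^n+2^{-k}\bigl((x+y)^n+(x-y)^n\bigr)-2U^\perp.$$
Thus $W_0=W_0^\perp=1$, $W_{2i}=0$ for $0<i\le a_0$, and $W^\perp_{2j}=0$ for $0<j\le b_0$. Uniformly for $a_0<i\le m$ and $b_0<j\le m$,
$$W_{2i}=\bigl(2+O(1/m)\bigr)2^{k-n}\binom n{2i},\qquad W^\perp_{2j}=\bigl(2+O(1/m)\bigr)2^{-k}\binom n{2j}.\tag{9}$$

Since $2\delta<1-R$ and $2\delta'<R$, there is a lattice path from $(a_0+1,b_0+1)$ to $(a_1,b_1)$ with steps $(1,0)$ and $(0,1)$. Choose it within bounded distance of the straight segment between these points. Every vertex except the last has $a+b\le m$. For large $m$, the conclusion of Lemma 7 holds at all these vertices, since otherwise a sequence of failing vertices would contradict the lemma.

We follow the path and maintain this property: at the vertex $(a,b)$, the numbers $W_{2i}$ for $i<a$ and $W^\perp_{2j}$ for $j<b$ are integers.

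- For a step to $(a+1,b)$, add $\vartheta P$ to $W$, where $\vartheta\in[0,1)$ makes $W_{2a}$ an integer.
- For a step to $(a,b+1)$, add $\vartheta P'$ to $W$, where $\vartheta\in[0,1)$ makes $W^\perp_{2b}$ an integer.

The added form is divisible by $X^aY^b$, so no earlier coefficient changes. There are at most $m$ steps, so the total change has norm $\|\cdot\|_{(k)}$ at most $1/m$. Hence (9) still holds, and $W,W^\perp\succeq0$. At the last vertex, Lemma 6 shows that all coefficients are integers. ∎

*Proof of Theorem 1.* Let $0<R<R^*(\delta)$. Choose $0<\delta'<1/2$ with $h(\delta')<R$. Then (6) holds by (F1) and Lemma 1.

Apply Theorem 3 in length $4\lfloor n/4\rfloor$, with $\delta$ slightly increased, and multiply the result by $x^{n\bmod4}$. This multiplies the dual by $(x+y)^{n\bmod4}$. So we obtain a formal $[n,\lceil Rn\rceil,\lceil\delta n\rceil]$ enumerator for every large $n$. Together with Lemma 1, this gives
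$$R^*(\delta)\le\liminf\frac{k_{\rm ILP}(n,\lceil\delta n\rceil)}n\le\limsup\frac{k_{\rm ILP}(n,\lceil\delta n\rceil)}n\le R_{\rm LP}(\delta)\le R^*(\delta).\qquad∎$$

### D. Residuals and table lookup

*Proof of Theorem 2.* We now know that $R^*=R_{\rm LP}$ on $(0,1/2)$. Put $c=(R^*(\delta)-R)/4$, and define
$$K(N,d)=N\,R^*(d/N),\qquad\Delta(N,k,d)=K(N,d)-k.$$
Since $R^*$ is convex, $K$ is subadditive. Using $R^*(1/2)=0$, $R^*\le1$ and continuity, we get
$$K(N,d)\le K(N-w,d-w/2),\qquad K(N,d)\le K(N-j,d)+j\tag{10}$$
whenever $w$, $j$ and all arguments are positive.

Suppose that $n$ is large and that $[n,\lceil Rn\rceil,\lceil\delta n\rceil]$ is refuted with $T=cn$. This triple has $\Delta\ge3cn$. Call a refuted triple $[N,k,d]$ *deep* if $N\le n+1$ and $\Delta\ge2cn$.

By (3), a deep triple satisfies $N-2d-k\ge2cn$. So it is too long for the table and satisfies the Griesmer bound. Thus it is refuted by rule 2 or rule 3.

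A deep triple has no code. By the Gilbert–Varshamov bound, $(d/N,k/N)$ therefore lies in
$$\mathcal K=\{(\alpha,\beta):\ 0<\alpha\le\tfrac12,\ \ 1-h(\alpha)\le\beta\le R^*(\alpha)-c\}.$$
This is a compact subset of $(0,\frac12)\times(0,1)$. Fix $0<\gamma<1/2$ with $h(\gamma)<\beta$ on $\mathcal K$.

For large $n$, every deep triple has an even formal enumerator whose nonzero dual weights $j$ satisfy
$$j\le(N\bmod4)\qquad\text{or}\qquad j>\gamma N/2.\tag{11}$$
Otherwise, choose a sequence of exceptions that converges in $\mathcal K$. Theorem 3, applied with $\delta'=\gamma$ and padded as in the proof of Theorem 1, gives a contradiction.

Consequently, every deep triple has a refuted successor of one of three kinds:

- $[N+1,k,d+1]$, where $d$ is odd;
- $[N-w,k-1,d-w/2]$, where $d$ is even and $d\le w<2d$;
- $[N-j,k-j+1,d]$, where $d$ is even and $j$ satisfies (11).

Each step lowers $\Delta$ by at most a constant $C$ independent of $n$. For the last two kinds this follows from (10). For the first, it holds because the convex function $R^*$ is locally Lipschitz.

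Follow successors from the initial triple. A parity step can occur only at the start or directly after a residual step, so the length never exceeds $n+1$. We thus obtain a chain of at least $\lfloor cn/C\rfloor$ deep triples.

On the other hand, $d$ and $N$ are at least a constant multiple of $n$ for every deep triple. So each residual step, and each step with $j>\gamma N/2$, lowers the length by at least a constant multiple of $n$. The chain contains only boundedly many such steps.

Each stretch of the remaining steps consists of at most one parity step and at most three steps with $j\le(N\bmod4)$. Hence the chain has bounded length, which is a contradiction for large $n$. ∎

Theorem 1 bounds the gain from integrality by $o(n)$ in the dimension. We leave open whether, for fixed $\delta$, the difference $\log_2L(n,\lceil\delta n\rceil)-k_{\rm ILP}(n,\lceil\delta n\rceil)$ is in fact bounded.
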